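\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis of an Evolutionary Algorithm for\\ Submodular Maximization with Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhu, Basu and Pavan on Submodular Maximization under Cost constraints (SMC): their algorithm \textsc{evo-SMC} finds a $1/2$-approximation with probability at least $1-1/n$ after $\max\{4en^2K_\beta,\,16en^2\ln n\}$ iterations, where $K_\beta$ is the largest size of a feasible set. The proof consists of one lemma about sets and one potential function. It never uses the greedy augmentation step of the algorithm, so that step can be deleted. The same lemma gives a guarantee for the stochastic variant \textsc{st-evo-SMC}, whose published success probability we show needs a correction.
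\end{abstract}

\section{Introduction}

A set function is submodular if the gain from adding an element can only shrink as the set grows, and it is monotone if this gain is never negative. In SMC we are given such a function on $n$ elements, a cost for each element and a budget $\beta$, and we seek the most valuable set within the budget. Greedy selection with partial enumeration achieves the ratio $1-1/e$ \citep{sviridenko}. The faster algorithm Greedy+Max of \citet{yaroslavtsev}, which augments every partial greedy solution by one element, achieves $1/2$.

Evolutionary algorithms instead keep a pool of solutions and improve it by random mutations. The algorithms POMC \citep{qian} and EAMC \citep{bian} were introduced with the ratio $\frac12(1-1/e)$. The work of \citet{zhu} raised the ratio to $1/2$ with the algorithm \textsc{evo-SMC}, in $O(n^2K_\beta)$ iterations. Theirs is the only proof of this theorem that we know. It defines a counter of ``good mutations'', which imitate greedy steps inside an optimal solution. It then carries an inequality along this counter by an induction over iterations, with two base cases, three inductive cases and a claim about the augmented sets. A termination argument and a Chernoff bound finish the proof.

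\subsection{Our Contributions}

We prove the same theorem, for the same algorithm and with the same constants (Theorem~\ref{th:main}). Three changes make the proof short.

\begin{itemize}
\item \emph{No counter and no case analysis over iterations.} We fix one threshold for the ratio of value to cost, and measure progress by the size of the largest set generated so far that meets it. This quantity is monotone by definition, and it does not matter how the set arose.
\item \emph{No augmentation.} The last step to a $1/2$-approximation adds one element, so it is a mutation like all the others. One lemma covers progress, feasibility and termination.
\item \emph{No concentration inequality.} A potential that halves at every advance gives the failure probability directly, and advances need not be independent.
\end{itemize}

The second change also closes a gap. Claim~1 of \citet{zhu} uses an augmentation of the set currently stored, but their pseudocode augments a set only when it is evicted.\footnote{Numbered statements of \citet{zhu} and \citet{feldman} refer to the arXiv versions.} Our proof holds under either rule, and with no augmentation at all. In the last case each iteration needs at most one evaluation of the objective.

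As a supplement, we apply the lemma to \textsc{st-evo-SMC} (Theorem~\ref{th:st}), and show that the guarantee published for that variant fails as stated (Proposition~\ref{pr:example}).

\subsection{Additional Related Work}

The ingredients of our proof are known, and our contribution is to show how few of them the theorem needs. Setting aside the costliest element of an optimal solution is the idea of \citet{yaroslavtsev}. Lemma~\ref{lem:step} is a form of their dichotomy that mentions no algorithm; see also the short analysis of Greedy+Max by \citet[Theorem~7]{feldman}. Our threshold is essentially the inequality in Lemma~4 of \citet{zhu}. Tracking the largest size at which a quality bound holds is the method of \citet{friedrich}, and \citet{bian} used it with a surrogate function to analyze EAMC. The last step is the standard multiplicative drift calculation \citep{djw,dg}. The biased selection of \textsc{st-evo-SMC} goes back to \citet{crawford}.

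\citet{liu} later proved the ratio $1/2$ for POMC, a different algorithm whose pool is a Pareto front. We have not compared our argument with theirs in detail. Since POMC has no augmentation step, we claim no priority for the idea that mutation alone can reach $1/2$.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:evo} proves the main theorem. Section~\ref{sec:st} states the results on the stochastic variant, which are proved in the appendix. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $V$ be a ground set of size $n$. Write $S+x$ for $S\cup\{x\}$ and $f(x\mid S)$ for $f(S+x)-f(S)$. Throughout, $f:2^V\to\mathbb{R}_{\ge0}$ has $f(\emptyset)=0$ and is monotone and submodular, that is, $f(x\mid S)\ge f(x\mid A)\ge0$ whenever $S\subseteq A$ and $x\notin A$. For any set $Y$, adding the elements of $Y\setminus A$ to $A$ one at a time gives
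\begin{equation}
\label{eq:sub}
f(Y)\le f(A\cup Y)\le f(A)+\sum_{x\in Y\setminus A}f(x\mid S)\qquad\text{for all } S\subseteq A.
\end{equation}
Each element has a cost $c(x)>0$, and $c(S)=\sum_{x\in S}c(x)$. Given a budget $\beta>0$, a set $S$ is \emph{feasible} if $c(S)\le\beta$. The largest size of a feasible set is denoted by $K_\beta$.

\begin{problem}[SMC]
Given $f$, $c$ and $\beta$, find a feasible set that maximizes $f$.
\end{problem}

We fix an optimal solution and call it $\OPT$.

\section{The Evolutionary Algorithm \textsc{evo-SMC}}
\label{sec:evo}

The algorithm ranks sets both by $f$ and by a surrogate function.

\begin{definition}[Surrogate function]
Let $g(S)=f(S)/c(S)$ for $S\neq\emptyset$, and let $g(\emptyset)=0$.
\end{definition}

Algorithm~\ref{alg:evo} restates \textsc{evo-SMC}. For each size $i$, it stores the best set found for $f$ in $F_i$ and the best set found for $g$ in $G_i$. Its mutation step flips one prescribed element, and no other, with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$.

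\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$f$, $c$, $\beta$ and a number of iterations $T$}
\KwOut{a set $X$ that maximizes $f$ among all $F_i$, $G_i$, $G'_i$}
$F_i,G_i,G'_i\gets\emptyset$ for $i=0,\dots,n$\;
\For{$t\gets1$ \KwTo $T$}{
  $S\gets$ a uniformly random entry of the list $F_0,\dots,F_{n-1},G_0,\dots,G_{n-1}$\label{ln:select}\;
  $S'\gets S$ with the membership of each $x\in V$ flipped independently with probability $1/n$\;
  $i\gets|S'|$\;
  \If{$c(S')\le\beta$}{
    \lIf{$f(S')>f(F_i)$}{$F_i\gets S'$}
    \If{$g(S')>g(G_i)$}{
      $G'_i\gets$ the best set for $f$ among $G'_i$ and the feasible sets $G_i+v$ with $v\notin G_i$\label{ln:augment}\;
      $G_i\gets S'$\;
    }
  }
}
\caption{\textsc{evo-SMC} \citep{zhu}}
\label{alg:evo}
\end{algorithm}

\begin{theorem}
\label{th:main}
With or without line~\ref{ln:augment}, the output $X$ of Algorithm~\ref{alg:evo} is feasible and satisfies
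\[
\Pr\bigl[f(X)<\tfrac12f(\OPT)\bigr]\le 2^{K_\beta}\exp\Bigl(-\frac{T}{4en^2}\Bigr).
\]
In particular, if $T\ge\max\{4en^2K_\beta,\,16en^2\ln n\}$, then $f(X)\ge\frac12f(\OPT)$ with probability at least $1-\frac1n$.
\end{theorem}

The second statement is Theorem~2 of \citet{zhu}. Only feasible sets are stored, so $X$ is feasible. We assume $f(\OPT)>0$, since otherwise there is nothing more to prove.

\begin{definition}[Dense set]
Let $o^*$ be a costliest element of $\OPT$, and put $\tau=\frac12f(\OPT)>0$ and $B=\beta-c(o^*)\ge0$. A set $S$ is \emph{dense} if $B f(S)\ge\tau c(S)$.
\end{definition}

Thus $\emptyset$ is dense, and a nonempty set $S$ is dense exactly when $Bg(S)\ge\tau$.

\begin{lemma}
\label{lem:step}
If $S$ is dense and $f(S)<\tau$, then there is an $x\notin S$ such that $S+x$ is feasible, and either $f(S+x)\ge\tau$ or $S+x$ is dense.
\end{lemma}

\begin{proof}
From $\tau c(S)\le Bf(S)\le B\tau$ we get $c(S)\le\beta-c(o^*)$, so $S+x$ is feasible for every $x\in\OPT$. If $f(S+o^*)\ge\tau$, take $x=o^*$, which lies outside $S$ because $f(S)<\tau$. Otherwise let $R=\OPT\setminus(S+o^*)$. By \eqref{eq:sub} and the feasibility of $\OPT$,
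\[
\sum_{x\in R}f(x\mid S)\ge f(\OPT)-f(S+o^*)>\tau
\qquad\text{and}\qquad
\sum_{x\in R}c(x)\le B.
\]
So $R$ is nonempty and some $x\in R$ has $Bf(x\mid S)\ge\tau c(x)$. Adding $Bf(S)\ge\tau c(S)$ shows that $S+x$ is dense.
\end{proof}

\paragraph{Bound on the Number of Iterations.}
At any point of a run, call a set \emph{seen} if it is $\emptyset$ or one of the feasible offspring $S'$ produced so far. Call the run \emph{solved} if some seen set has value at least $\tau$. The sets $F_i$ retain the best value seen, so a solved run outputs $X$ with $f(X)\ge\tau$.

\begin{observation}
\label{obs:keep}
If a dense set $Y$ of size $i$ has been seen, then $G_i$ is a dense set of size $i$.
\end{observation}

\begin{proof}
We always have $G_0=\emptyset$. For $i\ge1$, the update rule gives $Bg(G_i)\ge Bg(Y)\ge\tau>0$. Hence $G_i$ is dense and is no longer the initial empty set, so it has size $i$.
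\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $L\le K_\beta$ be the largest size of a dense seen set. Define $Z=0$ if the run is solved, and $Z=2^{K_\beta-L}\ge1$ otherwise. Seen sets stay seen, so $Z$ never increases.

Suppose the run is not solved. By Observation~\ref{obs:keep}, $G_L$ is dense and has size $L$. Also $f(G_L)<\tau$, so Lemma~\ref{lem:step} supplies an element $x\notin G_L$; in particular $L<n$. The next iteration selects $G_L$ and produces $G_L+x$ with probability at least $\frac1{2n}\cdot\frac1{en}$. This solves the run or increases $L$, so it at least halves $Z$.

Writing $Z_t$ for the value after $t$ iterations, we get $\E[Z_{t+1}]\le(1-\frac1{4en^2})\E[Z_t]$. Since $Z_0=2^{K_\beta}$,
\[
\Pr[f(X)<\tau]\le\Pr[Z_T\ge1]\le\E[Z_T]\le2^{K_\beta}\exp\Bigl(-\frac{T}{4en^2}\Bigr).
\]
For the stated $T$ we have $\frac{T}{4en^2}\ge\max\{K_\beta,4\ln n\}\ge\frac34K_\beta+\ln n$. As $2<e^{3/4}$, the bound is at most $\frac1n$.
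\end{proof}

\section{The Stochastic Evolutionary Algorithm \textsc{st-evo-SMC}}
\label{sec:st}

The variant \textsc{st-evo-SMC} has parameters $\epsilon\in(0,1)$ and $p\in(0,1]$. It sets $H=\lceil en\ln(1/\epsilon)\rceil$ and starts two counters at $\omega=0$ and $\ell=1$. Each iteration is \emph{biased} with probability $p$, independently of the past. A biased iteration replaces line~\ref{ln:select} by $S\gets G_\omega$, increments $\ell$, and increments $\omega$ if $H$ divides $\ell$. (We read $G_\omega$ as $\emptyset$ if $\omega>n$.) Everything else is as in Algorithm~\ref{alg:evo}.

\begin{theorem}
\label{th:st}
If $n\ge2$ and $T\ge2HK_\beta/p$, then \textsc{st-evo-SMC} outputs a $1/2$-approximation with probability at least $1-(K_\beta+2)\epsilon$.
\end{theorem}

Choosing $\epsilon=\delta/(K_\beta+2)$ gives failure probability at most $\delta$ after $O(nK_\beta\ln((K_\beta+2)/\delta)/p)$ iterations. Theorem~6 of \citet{zhu} asserts success probability $1-\epsilon$ once $T\ge2enK_\beta\ln(1/\epsilon)/p$. However, each value of $\omega$ brings its own chance of failure, and the assertion is false for the algorithm as printed.

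\begin{proposition}
\label{pr:example}
Fix $\epsilon\in(0,1)$, and let $p=1$ and $T=\lceil2enK_\beta\ln(1/\epsilon)\rceil$. There are instances with $K_\beta=3$ on which \textsc{st-evo-SMC} outputs a $1/2$-approximation with probability at most $(1-\epsilon)(1-\epsilon^2)+o(1)$ as $n\to\infty$.
\end{proposition}

\section{Conclusions}
\label{sec:conclusion}

The guarantee of \textsc{evo-SMC} follows from one fact: a dense set worth less than half the optimum is one element away from a larger dense set or from a $1/2$-approximation. Keeping the best set of each size for $f$ and for $g$ preserves both kinds of progress, and mutation supplies the element. It would be interesting to know whether the bound of $O(n^2K_\beta)$ iterations is tight for large $K_\beta$.

\appendix
\section{Omitted Proofs in Section~\ref{sec:st}}

Let \emph{phase $j$} consist of the iterations that begin with $\omega=j$. Phase $0$ contains $H-1$ biased iterations (one if $H=1$), and every later phase contains $H$.

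\begin{proof}[Proof of Theorem~\ref{th:st}]
Again assume $f(\OPT)>0$, so that $K_\beta\ge1$. The update rules are unchanged, so Observation~\ref{obs:keep} still holds. Let the algorithm run indefinitely. Let $A_j$ be the event that, when phase $j$ starts, the run is solved or a dense set of size $j$ has been seen. The event $A_0$ is certain. The event $A_{K_\beta}$ implies that the run is solved by then, since otherwise Lemma~\ref{lem:step} would give a feasible set of size $K_\beta+1$.

Suppose $A_j$ holds. While the run is unsolved, Observation~\ref{obs:keep} and Lemma~\ref{lem:step} show that each biased iteration of phase $j$ secures $A_{j+1}$ with conditional probability at least $\frac1{en}$. Hence $\Pr[A_j\setminus A_{j+1}]$ is at most $(1-\frac1{en})^H\le\epsilon$ for $j\ge1$, and at most $(1-\frac1{en})^{H-1}\le2\epsilon$ for $j=0$. Summing over $j<K_\beta$, we see that $A_{K_\beta}$ fails with probability at most $(K_\beta+1)\epsilon$.

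The first $K_\beta$ phases are complete after $HK_\beta$ biased iterations. The number $N$ of biased iterations among the first $T$ is binomial, so
\[
\Pr[N<HK_\beta]\le2^{HK_\beta}\,\E[2^{-N}]=2^{HK_\beta}(1-p/2)^T\le(2/e)^{HK_\beta}\le\epsilon.
\]
The last step uses $H\ge2e\ln(1/\epsilon)$ and $2e(1-\ln2)>1$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:example}]
Let $V=\{a,b_1,b_2\}\cup D$ with $|D|=n-3$, and let $d$ always denote an element of $D$. Put $c(a)=1$, $c(b_1)=c(b_2)=10$, $c(d)=12$ and $\beta=21$. Take the weighted coverage function
\[
f(S)=4\min\{1,|S\cap(D+a)|\}+3\,|S\cap\{b_1,b_2\}|.
\]
The feasible sets are the subsets of $\OPT=\{a,b_1,b_2\}$ and the sets $\{d\}$ and $\{a,d\}$. So $K_\beta=3$, $T=O(n)$ and $f(\OPT)=10$. The $1/2$-approximations are the subsets of $\OPT$ with at least two elements; call them \emph{winning}. Note that $g(\{a\})>g(\{d\})>g(\{b_i\})$.

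With probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(i)] No mutation of a parent $S$ flips two elements of $S\cup\OPT$. Indeed $|S\cup\OPT|\le4$, so this fails with probability at most $6T/n^2$.
\item[(ii)] The first singleton offspring appears in phase $0$ and has the form $\{d\}$. Indeed, each iteration of phase $0$ produces a singleton with probability at least $1/e$, and that singleton is uniformly distributed.
\end{enumerate}

Assume (i) and (ii). Then $G_1$ is never $\{b_i\}$. Until a winning offspring appears, every $G_i$ therefore has one of the forms $\emptyset$, $\{d\}$, $\{a,d\}$, $\{a\}$. The first three differ from each winning set in at least two elements, and $\{a\}$ is never evicted. So line~\ref{ln:augment} produces no winning set up to that point, and success requires a winning offspring.

Since $p=1$, the parent is always $G_\omega$. By (i), the first winning offspring must come from the parent $\{a\}$, hence in phase $1$, by flipping only $b_1$ or only $b_2$. By (i) again, $\{a\}$ cannot come from a parent $\{d\}$. So it was produced in phase $0$, by flipping only $a$.

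Thus success requires a mutation in phase $0$ that flips only $a$, and a mutation in phase $1$ that flips only $b_1$ or only $b_2$. These two events concern fixed, disjoint sets of iterations, so in the unconditioned process they are independent. With $r=\frac1n(1-\frac1n)^{n-1}$, their probabilities are at most $1-(1-r)^H$ and $1-(1-2r)^H$. As $rH\to\ln(1/\epsilon)$, these tend to $1-\epsilon$ and $1-\epsilon^2$.
\end{proof}

\end{document}
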